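# APPROXIMATE SUBGRADIENTS FROM INEXACT FUNCTION VALUES: A THRESHOLD IN THE NUMBER OF RANDOM BITS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A convex 1-Lipschitz function on $\mathbf R^n$ is known through its values on the unit ball, up to errors of size $n^{-C\log n}$. The errors are arbitrary and may depend on the random bits of the method. For fixed small $\varepsilon$, we show that approximating an $\varepsilon$-subgradient, or minimizing to within $\varepsilon$, takes $n^2$ evaluations up to logarithmic factors as long as at most $cn$ random bits are used. With $O(n)$ random bits, $O(n)$ evaluations suffice.

## 0. Aim and scope.

The $\varepsilon$-subdifferential of a convex function $f$ at $x_0$ is the set $\partial_\varepsilon f(x_0)$ of vectors $x^*$ such that

$$f(x)\ge f(x_0)+\langle x^*,x-x_0\rangle-\varepsilon\quad\text{for all }x. \tag{0.1}$$

Its practical interest comes from its stability. Hiriart-Urruty [5] proved that, for Lipschitz $f$ and $\varepsilon>0$, it is a Lipschitz multifunction of $x_0$. His paper ends with a numerical consequence: on the real line, a single difference quotient approximates an $\varepsilon$-subgradient with a controlled error. We study what this becomes in $\mathbf R^n$, when the values of $f$ are known only approximately.

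Coordinate difference quotients may fail at a kink. Lee, Sidford and Vempala [8] avoid this by moving to a random nearby point, where $2n$ values suffice; see also [1]. This is the basis of their reduction of separation to membership, which is much cheaper than the deterministic one of Grötschel, Lovász and Schrijver [3]. The published lower bounds that we know for the subgradient and separation problems are at most linear in $n$ ([1], [2]). For minimization from exact values, Kerger [7] obtained a nearly quadratic bound at accuracy of order $n^{-1/2}$, nearly matching Protasov's method [13]; randomized methods are treated in [16]. For nonconvex Lipschitz functions, randomization is known to be necessary for dimension-free bounds [6].

A random point of $\mathbf R^n$ consumes at least $n$ random bits. One might hope that a short pseudorandom seed would do as well, as it does in several integration problems [4]. Failing that, one might expect the cost to fall steadily as more bits are supplied. We show that neither happens.

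Let $\eta$ bound the errors and put $L=\log(n/\eta)$. For large $n$ and $L\le n^{1/8}$, our main result (Theorem 3.2) is the following. *Given any $2^{cn}$ adaptive deterministic methods, each making at most*

$$c\,n^2/L^8 \tag{0.2}$$

*evaluations in the unit ball, there is one convex 1-Lipschitz function on which every one of them, for suitable errors, returns a vector at distance at least $1/2$ from all approximate subgradients at all points.* A deterministic method achieves any fixed accuracy with $O(n^2)$ evaluations. So the first $cn$ random bits gain at most logarithmic factors, and the same is true of $cn$ bits of advice about $f$. On the other hand, $O(n)$ bits reduce the cost to $O(n)$. The same threshold occurs for minimization to fixed accuracy (Corollary 3.4).

The treatment of errors matters here. A random seed counts as successful only if the answer is right for *every* admissible sequence of errors. In the lower bounds, the function is the same for all seeds, but the errors may differ from seed to seed. Our upper bounds hold under the same convention. We prove nothing about an oracle whose errors must be independent of the seed.

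The paper has three parts. Part I fixes the model and gives the two methods. Part II constructs a resisting oracle, in the sense of Nemirovski and Yudin [12], against one method. Its affine pieces can be made to obey an arbitrary convex constraint. Part III contains the main results. There a fixed point argument selects the constraint so that exponentially many such oracles, acting independently, describe the same function.

## I. Difference quotients and the ε-subdifferential.

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, and $\mathscr F$ for the class of convex 1-Lipschitz functions on $\mathbf R^n$. The letters $c,C$ denote positive absolute constants.

A *method* with $N$ evaluations is a deterministic rule which chooses points $x_1,\dots,x_N\in B$ successively, receives a real reply $y_j$ after choosing $x_j$, and finally gives an output. No continuity or computability is required. Any sequence of pairs $(x_j,y_j)$ so produced is a *record* of the method, and the pairs are its *data*. A record is a *run on $f$* if

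$$|y_j-f(x_j)|\le\eta\quad\text{for all }j.$$

The method *solves* a problem for $f$ if all its runs on $f$ have a correct output. A *method with $r$ random bits* is a family of $2^r$ methods. Its probability of success for $f$ is the proportion of them that solve the problem for $f$. We consider two problems, for $f\in\mathscr F$:

$(S_\varepsilon)$ find a vector within distance $\varepsilon$ of $\partial_\varepsilon f(0)$;

$(M_\varepsilon)$ find $x\in B$ with $f(x)\le\min_Bf+\varepsilon$.

For $t>0$ put

$$q_i(z,t)=\frac{f(z+te_i)-f(z-te_i)}{2t},\qquad \Delta_i(z,t)=\frac{f(z+te_i)+f(z-te_i)-2f(z)}{t}.$$

The following observation combines [1, Lemma 10] with the simplest form of the stability studied in [5].

**PROPOSITION 1.1.** *Let $f\in\mathscr F$ and $g\in\partial f(z')$. Then $g\in\partial_{2|z-z'|}f(z)$. If $\Delta_i(z,t)\le\omega$ and $|z-z'|\le\omega t/4$, then $|g_i-q_i(z,t)|\le\omega$.*

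PROOF. The first assertion follows from $|g|\le1$ and $|f(z)-f(z')|\le|z-z'|$. Writing (0.1) at $z\pm te_i$ then gives $\pm(g_i-q_i)\le\Delta_i/2+\omega/2$. ∎

**PROPOSITION 1.2.** *Let $0<\varepsilon\le1/4$ and $\eta\le\exp(-C\log^2(n/\varepsilon))$. One deterministic method solves $(S_\varepsilon)$ for all $f\in\mathscr F$ with $O(n^2\log(1/\varepsilon))$ evaluations, all in $\varepsilon B$.*

PROOF. Suppose we know a ball $z+RB$ on which all subgradients lie within $\lambda$ of a known vector $a$. Initially $z=a=0$, $R=\varepsilon/2$ and $\lambda=1$. We show how to halve $\lambda$.

Put $\omega=\lambda/(4\sqrt n)$ and $t=R/(300n)$, and assume $\eta\le\omega t/32$. For $k\in\mathbf Z^n$ let

$$\Phi(k)=\frac{f(z+tk)-f(z)}t-\langle a,k\rangle-\frac\omega4|k|^2 .$$

Start at $k=0$, and move to a neighbour $k\pm e_i$ as long as one shows an observed gain greater than $\omega/8$. Observed gains are accurate to $\omega/16$, so each move increases $\Phi$ by more than $\omega/16$. Inside the ball,

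$$\Phi(k)\le\lambda|k|-\omega|k|^2/4\le16n\omega .$$

Hence the search stops after fewer than $256n$ moves, without leaving the ball. It uses $O(n^2)$ evaluations.

At the final point $z'$ all true gains are at most $3\omega/16$, so $\Delta_i(z',t)\le\omega/2+3\omega/8\le\omega$ for every $i$. Let $a'$ be the vector of observed quotients $q_i(z',t)$, and put $R'=\omega t/4$. By Proposition 1.1, all subgradients on $z'+R'B$ are within $2\omega\sqrt n=\lambda/2$ of $a'$. This ball lies in the previous one.

After $\lceil\log_2(1/\varepsilon)\rceil$ halvings, $a$ is within $\varepsilon$ of $\partial f(z)\subset\partial_\varepsilon f(0)$. Each halving multiplies $R$ by at least $c\varepsilon n^{-3/2}$, so the hypothesis on $\eta$ suffices. ∎

The next method refines the random differences of [8] and [1] so as to use a bounded number of bits per coordinate. It also rounds the replies at a random offset, a device due to Saks and Zhou [14].

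**PROPOSITION 1.3.** *Let $0<\varepsilon,p\le1/4$ and $\eta\le\exp(-C\log^2(n/(\varepsilon p)))$. There is a method with $O(n\log(1/(\varepsilon p)))$ random bits and at most $4n$ evaluations, all in $\varepsilon B$, with the following property. For each $f\in\mathscr F$, with probability at least $1-p$, all its runs on $f$ have the same output, and this output is correct for $(S_\varepsilon)$.*

PROOF. Put $\omega=\varepsilon/(2\sqrt n)$. For $0\le j\le\log_4n$, let $n_j=4^{-j}n$, and let $K_j$ be the least power of two not below $(128\cdot4^j/(\varepsilon p))^2$. Set

$$t_{-1}=1,\qquad t_j=\frac{\omega\,t_{j-1}}{8\sqrt n\,K_j},\qquad \eta'=\frac\omega{16}\min_jt_j .$$

Let $K$ be the least power of two not below $8n/p$. The hypothesis gives $\eta\le\eta'/(4K)$.

Begin with $I_0=\{1,\dots,n\}$ and $z_{-1}=0$. At stage $j$, draw independent uniform integers $k_i\in\{1,\dots,K_j\}$ for $i\in I_j$, and put

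$$z_j=z_{j-1}+t_j\sum_{i\in I_j}k_ie_i .$$

Evaluate at $z_j$ and at $z_j\pm t_je_i$ for $i\in I_j$. Draw a fresh uniform $s\in\{0,1/K,\dots,(K-1)/K\}$, and replace each reply $y$ by $\eta'\lfloor y/\eta'+s\rfloor$. If the resulting estimate of $\Delta_i(z_j,t_j)$ is at most $3\omega/4$, take the estimate of $q_i(z_j,t_j)$ as the $i$-th coordinate of the output. The other indices form $I_{j+1}$. Stop if this set is empty, and give up if it has more than $n_j/4$ elements. The counts of bits and evaluations follow by summing over $j$.

Consider first the run in which the replies are exact before rounding. Its estimates are accurate to $\omega/4$. Thus an accepted index has $\Delta_i\le\omega$, and a rejected one has $\Delta_i>\omega/2$.

Fix a selection $g(\cdot)$ of $\partial f$ and condition on the stages before $j$. Put $\xi_i=\mathbf 1_{\{k_i=K_j\}}-\mathbf 1_{\{k_i=1\}}$. Along each coordinate line the second differences telescope, and convexity gives

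$$\mathbf E\sum_{i\in I_j}\Delta_i(z_j,t_j)\mathbf 1_{\{\xi_i=0\}}\le\mathbf E\sum_{i\in I_j}g_i(z_j)\xi_i\le\mathbf E|\xi|\le\sqrt{2n_j/K_j}.$$

By Markov's inequality, the probability of giving up at stage $j$ is at most

$$\frac4{n_j}\left(\frac{2n_j}{K_j}+\frac2\omega\sqrt{\frac{2n_j}{K_j}}\right)\le\frac{31\cdot2^j}{\varepsilon\sqrt{K_j}}\le2^{-j-2}p .$$

Suppose the method does not give up. Its last centre $z$ satisfies $|z-z_j|\le\omega t_j/4$ for all earlier $j\ge-1$. By Proposition 1.1, the output is within $2\omega\sqrt n=\varepsilon$ of $g(z)\in\partial_\varepsilon f(0)$.

Finally, at each point evaluated in this run, at most one value of $s$ allows an error of size $\eta$ to change the rounded reply. So, except with probability $4n/K\le p/2$, every run has the same rounded replies as this one. ∎

**COROLLARY 1.4.** *Let $0<\varepsilon\le1/4$ and $\eta\le\exp(-C\log^2(n/\varepsilon))$. Then $(M_\varepsilon)$ can be solved deterministically with $O(n^2\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. It can be solved with probability at least $3/4$ using $O(n\varepsilon^{-2})$ evaluations and $O(n\varepsilon^{-2}\log(1/\varepsilon))$ random bits.*

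PROOF. Put $\varepsilon'=\varepsilon/8$ and $k=\lceil4\varepsilon^{-2}\rceil$. At $x\in(1-\varepsilon')B$, apply either method with accuracy $\varepsilon'$ and project its output onto $B$. The resulting $x^*$ satisfies

$$f(x')\ge f(x)+\langle x^*,x'-x\rangle-3\varepsilon'\qquad(x'\in B).$$

Make $k$ projected subgradient steps in $(1-\varepsilon')B$, starting from $0$ with step size $k^{-1/2}$. By the usual telescoping of squared distances, the average iterate has error at most $k^{-1/2}+4\varepsilon'\le\varepsilon$.

In the random case use fresh bits at each step, with $p=1/(4k)$. As long as no step has failed, the next iterate depends only on the earlier bits and not on the errors, so a union bound applies. ∎

## II. Hiding the slopes from one method.

From now on, $n$ exceeds a sufficiently large absolute constant, and

$$0<\eta\le1/10,\qquad L=\log(n/\eta)\le n^{1/8}. \tag{H}$$

We set $\alpha=\eta/10$, $\kappa=2^{-13}$, and

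$$T=\lfloor c_0n/L^5\rfloor,\qquad d=\lfloor c_0n/L^3\rfloor,\qquad N=Td, \tag{2.1}$$

where $c_0$ is a small absolute constant fixed below. Thus $N\ge cn^2/L^8$. A *plane* $(g,b)$ is the affine function $\langle g,\cdot\rangle-b$.

Let $\mu$ be the uniform probability on $\Omega=\{\pm n^{-1/2}\}^n$. Let $\rho$ be the normalized Hamming distance, so that $\langle u,v\rangle=1-2\rho(u,v)$. We use Hoeffding's inequality,

$$\mu\{v:\langle v,z\rangle>t\}\le\exp\bigl(-nt^2/(2|z|^2)\bigr), \tag{2.2}$$

and the following consequence of the bounded differences inequality [10], applied to both tails of $\rho(\cdot,A)$:

$$\mu(A)\ge e^{-h}\quad\Longrightarrow\quad\mu\{v:\rho(v,A)>\sqrt{2h/n}\}\le e^{-h}. \tag{2.3}$$

The link between concentration and coupling in the next lemma is classical; compare Marton [9].

**LEMMA 2.1.** *If a probability $\pi$ on $\Omega$ satisfies $\pi\le e^h\mu$, there is a coupling $(V,V')$ of $\pi$ and $\mu$ with $\mathbf P\{\rho(V,V')>2\sqrt{h/n}\}\le e^{-h}$.*

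PROOF. Let $A^+$ be the closed $2\sqrt{h/n}$-neighbourhood of $A$. By Strassen's theorem [15], the coupling exists provided $\pi(A)\le\mu(A^+)+e^{-h}$ for all $A$. This is clear if $\pi(A)\le e^{-h}$. Otherwise $\mu(A)\ge e^{-2h}$, and (2.3) applies. ∎

All probability spaces below are finite, and outcomes of probability zero are discarded.

**LEMMA 2.2.** *Let $\mathcal F_0\supset\dots\supset\mathcal F_m$ be algebras of events, let $0<\beta<1$, and let $\mathbf P(Z)\le(\beta/2)^{m+2}$. There is an event $\Gamma$ disjoint from $Z$, with $\mathbf P(\Gamma)\ge1-\beta$, having the following property. For every random vector $W\in B$, conditioning on $\Gamma$ changes $\mathbf EW$, and the values on $\Gamma$ of each $\mathbf E[W|\mathcal F_i]$, by at most $2\beta$.*

PROOF. Put $Z_0=Z$ and $Z_{i+1}=Z_i\cup\{\mathbf P(Z_i|\mathcal F_i)>\beta\}$. Markov's inequality gives $\mathbf P(Z_{i+1})\le(2/\beta)\mathbf P(Z_i)$. So the complement $\Gamma$ of $Z_{m+1}$ has probability at least $1-\beta$.

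Consider an atom of $\mathcal F_i$ which meets $\Gamma$. The sets adjoined at steps $i,\dots,m$ belong to $\mathcal F_i$, so they miss this atom. Its part outside $\Gamma$ is therefore its intersection with $Z_i$, which has conditional probability at most $\beta$. Removing such a part moves the mean of $W$ by at most $2\beta$. The same holds for the whole space. ∎

We now fix the remaining parameters. Put $\beta=\alpha/(12n)$ and $\sigma_i=2^{1-i}$, and let $m$ be the least integer with $\sigma_m\le\beta$. Set

$$\delta=\frac{(\beta/2)^{m+2}}{4mn},\qquad\Lambda=2\delta^{-m},\qquad J=(3/\beta)^d,\qquad e^H=\Lambda^{T+1}J/\delta .$$

Then $m=O(L)$ and $\log\Lambda=O(L^3)$, so $H=O(TL^3+dL)$. We choose $c_0$ so small that

$$2\sqrt{H/n}\le\frac1{32m}. \tag{2.4}$$

In particular $H\le2\kappa n$.

Let $S\subset\Omega$, and let $\varphi\in\mathscr F$ be a function of the slope. We regard $\varphi(g)\le b$ as a constraint on the plane $(g,b)$. The evaluations are grouped into $T$ blocks of length $d$. After $t$ blocks, put

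$$\varphi_t(g)=\max\Bigl\{\varphi(g),\ \max_{j\le td}\bigl(\langle g,x_j\rangle-y_j\bigr)\Bigr\}.$$

This function is convex and 1-Lipschitz. The inequality $\varphi_t(g)\le b$ says that the plane obeys the constraint and lies below the data.

A *tower of age $t$* consists of a probability space with algebras $\mathcal F_0\supset\dots\supset\mathcal F_m$, a random vector $W\in S$, $\mathcal F_i$-measurable random vectors $V_i\in\Omega$, and a number $b\ge0$. Writing $G_i=\mathbf E[W|\mathcal F_i]$, we require for every $i$ that

(a) the law of $V_i$ is at most $\Lambda^{t+1}\mu$;

(b) $\rho(W,V_i)\le\frac1{32}+\frac i{32m}$ at every outcome;

(c) $\varphi_t(G_i)\le b+\sigma_i+3t\beta$ at every outcome.

Thus $G_i$ is a random slope compatible with the data up to about $\sigma_i$, and (a), (b) keep it widely spread. A block of evaluations may confine the finer levels in $d$ directions. This loss does not accumulate, because lowering the planes by $\sigma_i$ lets us rebuild all finer levels from level $i$.

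The *mean plane* of a tower is $(\mathbf EW,b)$. A *move* is a pair $(i,A)$ with $A\in\mathcal F_i$ and $\mathbf P(A)\ge\delta^{m-i}$. The *plane of the move* is $(\mathbf E[W|A],\,b+\sigma_i)$.

**PROPOSITION 2.3.** *Consider a tower of age $t<T$. Suppose that the planes of all its moves lie below the data of block $t+1$. Then, for each move $(i,A)$, there is a tower of age $t+1$ whose mean plane is within $2\beta$ of the plane of the move, uniformly on $B$.*

PROOF. Put $b'=b+\sigma_i$ and $\mathbf P_A=\mathbf P(\cdot|A)$. Since $A\in\mathcal F_i$, conditioning on $A$ does not alter $G_j$ for $j\le i$.

*The levels $j\le i$.* For a datum $(x,y)$ of the new block, let

$$A'=A\cap\{\langle G_j,x\rangle-y>b'+\sigma_j\}.$$

We claim that

$$\mathbf P_A(A')<\delta . \tag{2.5}$$

If $i=0$, then $A'$ is empty, because $\sigma_0=2$ and $\langle\mathbf E[W|A],x\rangle-y\le b'$. If $i\ge1$, put $j'=\min(j,i-1)$. Then $A'\in\mathcal F_j\subset\mathcal F_{j'}$ and $\sigma_{j'}\le\sigma_i+\sigma_j$. Were (2.5) false, we would have $\mathbf P(A')\ge\delta^{m-i+1}\ge\delta^{m-j'}$, so $(j',A')$ would be a move. As $\mathbf E[W|A']=\mathbf E[G_j|A']$, its plane would exceed $y$ at $x$, contrary to the hypothesis.

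*The levels $j>i$.* Let $Y$ be the vector of the integers $Y_x=\lfloor\langle G_i,x\rangle/\beta\rfloor$, where $x$ ranges over the new block. It is $\mathcal F_i$-measurable and takes at most $J$ values. Call a value rare if its $\mathbf P_A$-probability is below $\delta/J$. The rare values have total probability at most $\delta$.

Given any other value, the law of $V_i$ is at most $\Lambda^{t+1}\delta^{-m}(J/\delta)\mu\le e^H\mu$. We couple this law with $\mu$ by Lemma 2.1. For a rare value we use the independent coupling. Enlarge $(A,\mathbf P_A)$ by drawing $V'$ according to these couplings, with a conditional law depending only on $(V_i,Y)$. Then $V'$ has law $\mu$ and is independent of $Y$. By (2.4),

$$\rho(V_i,V')\le\frac1{32m}\quad\text{except with probability at most }2\delta . \tag{2.6}$$

For $j\le i$, let $\mathcal F_j'$ be generated by $\mathcal F_j$ and $V'$, and keep the vector $V_j$. The conditional law used to draw $V'$ is $\mathcal F_i$-measurable, so $\mathbf E[W|\mathcal F_j']=G_j$.

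For $j>i$, let $\mathcal F_j'$ be generated by $V'$ alone, and replace $V_j$ by $V'$. At these levels the conditional mean of $W$ is $G'=\mathbf E[G_i|V']$. Jensen's inequality and (c) give

$$\varphi_t(G')\le b+\sigma_i+3t\beta=b'+3t\beta .$$

For a new datum $(x,y)$, the independence of $Y$ and $V'$ gives

$$\langle G',x\rangle\le\beta\,\mathbf E_AY_x+\beta\le\langle\mathbf E[W|A],x\rangle+\beta\le y+b'+\beta .$$

*Removal of the exceptions.* The exceptional events in (2.5) and (2.6) have total probability at most $((m+1)d+2)\delta\le(\beta/2)^{m+2}$. Apply Lemma 2.2 to their union and the algebras $\mathcal F_j'$, and condition on $\Gamma$.

The two conditionings multiply the bound on each law by at most $2\delta^{-m}=\Lambda$, which gives (a). Property (b) follows from (2.6). Each conditional mean moves by at most $2\beta$ and $\varphi_{t+1}$ is 1-Lipschitz, which gives (c) with $b'$ and $t+1$. The mean of $W$ also moves by at most $2\beta$. ∎

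**PROPOSITION 2.4.** *Let $\mu(S)\ge1/2$, and let $\varphi\in\mathscr F$ satisfy $0\le\varphi\le4$ on $B$. Every method with $N$ evaluations has a record, with replies in $[-6,1]$, such that for each $j$:*

(i) *$\mu\{v\in S:\langle v,x_j\rangle-\varphi(v)>y_j+\alpha\}\le e^{-\kappa n}$;*

(ii) *for all $u\in\Omega$ outside a set of measure at most $e^{-\kappa n}$, there is a plane $(g,b)$ with*

$$g\in\operatorname{conv}S,\qquad\langle g,u\rangle\ge3/4,\qquad b\ge0, \tag{2.7}$$

$$\varphi(g)\le b+\alpha,\qquad\langle g,x_j\rangle-b\ge y_j-\alpha,\qquad\langle g,x_l\rangle-b\le y_l+\alpha\ \ (1\le l\le N). \tag{2.8}$$

PROOF. Take any $A\subset S$ with $\mu(A)\ge e^{-2\kappa n}$. By Lemma 2.1, couple a uniform $W\in A$ with a uniform $V\in\Omega$ so that $\rho(W,V)\le1/32$, except with probability $e^{-2\kappa n}\le\beta$. Condition on this inequality. Let every $\mathcal F_i$ consist of all events, and put $V_i=V$ and $b=\max_A\varphi$. This is a tower of age $0$, and $\mathbf EW$ is within $2\beta$ of the barycentre $\bar v_A$ of $A$. Let $\mathscr T_0$ contain one such tower for each $A$.

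Given the finite family $\mathscr T_t$, reply to each point $x$ of block $t+1$ with the largest value at $x$ of the planes of all moves of all its towers. This rule is fixed before the block starts, so the points may be chosen adaptively. At the end of the block, form $\mathscr T_{t+1}$ by applying Proposition 2.3 to every move of every tower.

The whole space, with $i=m$, is always a move. Following this move changes the mean plane by at most $3\beta$ on $B$. Consequently, for every initial set $A$ and every $j$,

$$y_j\ge\langle\bar v_A,x_j\rangle-\max_A\varphi-3T\beta . \tag{2.9}$$

Note that $3T\beta\le\alpha/4$. Taking $A=S$ gives $y_j\ge-6$, and $y_j\le1$ is clear.

To prove (i), divide the set in question into at most $9/\alpha$ parts, on each of which $\varphi$ varies by at most $\alpha/2$. By (2.9), no part has measure $e^{-2\kappa n}$ or more. By (H), $(9/\alpha)e^{-2\kappa n}\le e^{-\kappa n}$.

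To prove (ii), follow the move which produced $y_j$, and afterwards the whole-space moves. We reach a tower of age $T$ whose mean plane at $x_j$ is at least $y_j-\gamma$, where $\gamma=(3T+1)\beta\le\alpha/3$. By (c), $\varphi_T(G_m)\le b+\gamma$. Hence

$$X=y_j+\gamma-\langle G_m,x_j\rangle+b$$

is nonnegative and has mean at most $2\gamma$. The event $\{X\le4\gamma\}$ has probability at least $1/2$, and on it the plane $(G_m,b)$ satisfies (2.8).

By (a), the values of $V_m$ on this event form a set of measure at least $1/(2\Lambda^{T+1})\ge e^{-2\kappa n}$. By (2.3), every $u$ outside a set of measure $e^{-2\kappa n}$ is within $1/32$ of one such value. Choose a corresponding outcome. On its $\mathcal F_m$-atom, (b) gives $\rho(W,u)\le3/32$. Therefore $\langle G_m,u\rangle\ge13/16$ there, and (2.7) holds. ∎

## III. One function against exponentially many methods.

If Proposition 2.4 is applied to several methods separately, the planes obtained for one may pass above the data of another. To prevent this, we let $\varphi$ express that a plane lies below nearly all data drawn from a probability $\nu$. The data in turn depend on $\varphi$, and they do so discontinuously. As in Nash's theorem [11], mixing and Brouwer's theorem resolve the circularity.

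**PROPOSITION 3.1.** *Let $\mu(S)\ge1/2$, and consider $M\le e^{\kappa n/16}$ methods with $N$ evaluations each. One can choose a record of each method so that the collection $D$ of all their data has these properties:*

(i) *$\mu\{v\in S:\langle v,x\rangle>y+3\alpha\text{ for some }(x,y)\in D\}\le e^{-\kappa n/4}$;*

(ii) *for all $u\in\Omega$ outside a set of measure at most $e^{-\kappa n/4}$, there are $MN$ planes satisfying (2.7) whose maximum $f$ obeys $|f(x)-y|\le6\alpha$ for all $(x,y)\in D$.*

PROOF. We apply Proposition 2.4 with each reply rounded up to a multiple of $\alpha$ before it is passed to the method. Its conclusions hold for the rounded data, except that the lower bound in (2.8) becomes $y_j-2\alpha$. The rounded replies lie in $\alpha\mathbf Z\cap[-6,2]$. So all data that can occur belong to one finite set $\mathscr D\subset B\times[-6,2]$, independent of $\varphi$. Let $\mathscr P$ be the simplex of probabilities on $\mathscr D$.

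*The constraint.* Put $\tau=e^{-\kappa n/2}$. For $\nu\in\mathscr P$, define $\psi_\nu(g)$ by

$$\int\bigl(\langle g,x\rangle-y-\psi_\nu(g)\bigr)_+\,d\nu(x,y)=\tau .$$

The function $b\mapsto\int(\langle g,x\rangle-y-b)_+\,d\nu$ decreases continuously from $+\infty$ to $0$, and strictly while it is positive. Hence $\psi_\nu(g)$ is well defined and jointly continuous in $(\nu,g)$. It is convex in $g$, since the integral is convex in $(g,b)$. It is 1-Lipschitz in $g$, since $|x|\le1$. By Markov's inequality,

$$\psi_\nu(g)\le b\quad\Longrightarrow\quad\nu\{(x,y):\langle g,x\rangle-b>y+\alpha\}\le\tau/\alpha . \tag{3.1}$$

Set

$$\varphi^\nu=\max\bigl\{0,\ \psi_\nu-3\alpha-(\psi_\nu(0)-3)_+\bigr\}. \tag{3.2}$$

Then $\varphi^\nu\in\mathscr F$ and $0\le\varphi^\nu\le4$ on $B$.

*The fixed point.* By compactness, there are finitely many $\pi_l\in\mathscr P$ and a continuous partition of unity $(\chi_l)$ on $\mathscr P$ such that

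$$\chi_l(\nu)>0\quad\Longrightarrow\quad|\varphi^\nu-\varphi^{\pi_l}|<\alpha\ \text{ on }B. \tag{3.3}$$

For each method $a$ and each $l$, fix a record $R_{a,l}$ given by Proposition 2.4 for $\varphi^{\pi_l}$. Fix also the planes in part (ii) of that proposition. Let $\nu_l$ be the empirical distribution of the $MN$ data of $R_{1,l},\dots,R_{M,l}$. Brouwer's theorem gives $\nu\in\mathscr P$ with

$$\nu=\sum_l\chi_l(\nu)\,\nu_l . \tag{3.4}$$

*The constraint vanishes on most of $S$.* Let $(x,y)$ be in the support of $\nu$. By (3.3), (3.4) and Proposition 2.4(i), the function

$$v\mapsto\bigl(\langle v,x\rangle-y-\varphi^\nu(v)-2\alpha\bigr)_+$$

vanishes on $S$ outside a set of measure $\tau^2$. It is at most $7$. Integrating in $\nu$ and applying Markov's inequality in $v$, we find that

$$S'=\{v\in S:\psi_\nu(v)\le\varphi^\nu(v)+2\alpha\}$$

satisfies $\mu(S\setminus S')\le7\tau$.

For $v\in S'$, the second entry of the maximum (3.2) is at most $\varphi^\nu(v)-\alpha$. Hence $\varphi^\nu(v)=0$ and $\psi_\nu(v)\le2\alpha$. Since $S'$ is nonempty, $\psi_\nu(0)\le1+2\alpha<3$. So (3.2) gives

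$$\psi_\nu\le\varphi^\nu+3\alpha\quad\text{everywhere}. \tag{3.5}$$

*The choice of records.* Draw an index $l(a)$ for each method, independently, with probabilities $\chi_l(\nu)$. Let $D$ consist of the data of the records $R_{a,l(a)}$. By (3.4), the expected number of these data in any fixed subset of $\mathscr D$ is $MN$ times its $\nu$-measure.

Apply (3.1) to the planes $(v,2\alpha)$ with $v\in S'$. It shows that the set in (i) has expected measure at most $7\tau+MN\tau/\alpha$.

Now draw $u$ independently with law $\mu$. Except with probability $MN\tau^2$, each of the $MN$ data has its plane $(g,b)$ from Proposition 2.4(ii). This plane is at most $2\alpha$ below its own datum, and at most $\alpha$ above any datum of its own record. By (2.8), (3.3) and (3.5), it satisfies $\psi_\nu(g)\le b+5\alpha$.

A plane belonging to method $a$ depends only on $l(a)$ and $u$, so it is independent of the records of the other methods. By (3.1), it exceeds one of their data by more than $6\alpha$ with probability at most $MN\tau/\alpha$. Therefore the set of $u$ for which the assertion in (ii) fails has expected measure at most $MN\tau^2+(MN)^2\tau/\alpha$.

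The two expectations add up to at most $10(MN)^2\tau/\alpha$. By (H) and the bound on $M$, this is at most $e^{-\kappa n/4}$. Some choice of the indices $l(a)$ thus gives both (i) and (ii). ∎

**THEOREM 3.2.** *Assume (H), with $n$ sufficiently large. Consider at most $2^{cn}$ methods, each making at most $cn^2/L^8$ evaluations in $B$. There is a polyhedral $f\in\mathscr F$, with $-\eta\le f(0)\le0$, on which each method has a run whose output is at distance at least $1/2$ from*

$$\bigcup_{\varepsilon\ge0}\ \bigcup_{x\in\mathbf R^n}\partial_\varepsilon f(x).$$

*In particular, for $\varepsilon<1/2$, a method with at most $cn$ random bits and this many evaluations has probability of success zero for $(S_\varepsilon)$ on some $f\in\mathscr F$.*

PROOF. Add evaluations at $0$, at least one, so that each method makes exactly $N$. Apply Proposition 3.1 with $S=\Omega$, and let $x_a^*$ be the outputs of the chosen records.

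If $|x_a^*|\le2$, then (2.2) gives $\mu\{u:\langle u,x_a^*\rangle>1/4\}\le e^{-n/128}$. Since $Me^{-n/128}+e^{-\kappa n/4}<1$, we can choose $u$ to which Proposition 3.1(ii) applies, with $\langle u,x_a^*\rangle\le1/4$ for all these outputs. Let $f$ be the resulting function. As $6\alpha\le\eta$, every chosen record is a run on $f$.

Every approximate subgradient of $f$ is the slope of an affine minorant, so it belongs to the convex hull of the slopes of the planes. By (2.7), this hull lies in $\{g\in B:\langle g,u\rangle\ge3/4\}$. Every output, including those of norm greater than $2$, is at distance at least $1/2$ from that set.

Lastly, $f(0)\le0$ because all the numbers $b$ are nonnegative. By Proposition 3.1(i), the reply at $0$ is at least $-3\alpha$, so $f(0)\ge-9\alpha\ge-\eta$. ∎

For minimization we repeat the construction with several hidden directions. As in the classical lower bounds of [12], their sum supplies a point where the function is small.

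**THEOREM 3.3.** *Assume (H), with $n$ sufficiently large, and let $\eta\le\varepsilon\le1/8$ and $r\le cn$. Consider $2^r$ methods with outputs in $B$, each making at most*

$$\frac{c\,n^2}{L^8}\,\min\Bigl\{\frac1{\varepsilon^2},\ \frac n{r+\log n}\Bigr\}$$

*evaluations in $B$. There is a polyhedral $f\in\mathscr F$ on which each method has a run whose output $x$ satisfies $f(x)>\min_Bf+\varepsilon$.*

PROOF. Put $M=2^r$ and

$$k=\Bigl\lfloor\min\Bigl\{\frac1{64\varepsilon^2},\ \frac n{1024(r+\log n)}\Bigr\}\Bigr\rfloor\ge1 .$$

We may assume that each method makes exactly $kN$ evaluations, the last one at its output. Divide them into $k$ phases of length $N$. Let $u_1,\dots,u_k$ be independent with law $\mu$, and put $z_p=u_1+\dots+u_p$. Start with $z_0=0$, $S_1=\Omega$ and $f_0=-\infty$.

In phase $p$, consider the continuation of each method after its earlier replies. Modify it so that, on receiving $y$ at $x$, it acts on the reply $\max\{y,f_{p-1}(x)\}$. Apply Proposition 3.1 to these continuations and to $S_p$. This gives data $D_p$, depending only on $u_1,\dots,u_{p-1}$.

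Abandon the construction if $u_p$ is exceptional for Proposition 3.1(ii), or if $|z_p|^2>4k$. Otherwise take the $MN$ planes corresponding to $u_p$, let $f_p$ be the maximum of these planes and $f_{p-1}$, and set

$$S_{p+1}=\bigl\{v\in S_p:\ \langle v,z_p\rangle\ge-\tfrac18,\ \ \langle v,x\rangle\le y+3\alpha\ \text{ for all }(x,y)\in D_p\bigr\}.$$

By (2.2) and Proposition 3.1(i),

$$\mu(S_p\setminus S_{p+1})\le e^{-n/(512k)}+e^{-\kappa n/4}\le2n^{-2}.$$

So all the sets $S_p$, including $S_{k+1}$, have measure greater than $1/2$.

Since $\mathbf E|z_k|^2=k$, Doob's inequality shows that the construction is abandoned with probability at most $1/4+ke^{-\kappa n/4}$. A slope $g$ from phase $p$ is independent of $u_{p+1},\dots,u_k$. By Hoeffding's inequality, $\langle g,z_k-z_p\rangle<-1/8$ has probability at most $e^{-n/(128k)}$. Over all planes, these probabilities add up to at most $kMNe^{-8r}n^{-8}\le n^{-5}$. Fix an outcome for which none of these events occurs, and put $f=f_k$.

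Let $(x,y)\in D_p$. The maximum at $x$ of the planes of phase $p$ is within $6\alpha$ of $y$. Later planes have slopes in $\operatorname{conv}S_{p+1}$ and $b\ge0$, so they are at most $y+3\alpha$ at $x$. Hence $f(x)$ is within $6\alpha$ of the reply $\max\{y,f_{p-1}(x)\}$ given to the original method. All the records are therefore runs on $f$.

The set $S_{k+1}$ contains a pair $v,-v$. Thus $y\ge-3\alpha$ for every datum, and $f\ge-9\alpha$ at every output.

On the other hand, a slope $g$ from phase $p$ satisfies

$$\langle g,z_k\rangle=\langle g,z_{p-1}\rangle+\langle g,u_p\rangle+\langle g,z_k-z_p\rangle\ge-\tfrac18+\tfrac34-\tfrac18=\tfrac12 .$$

At $\bar x=-z_k/(2\sqrt k)\in B$ we obtain $f(\bar x)\le-1/(4\sqrt k)\le-2\varepsilon$. Since $9\alpha<\varepsilon$, the theorem follows. ∎

Together with Part I, these two theorems locate the threshold to within a constant factor.

**COROLLARY 3.4.** *Fix $0<\varepsilon\le1/8$ and let $\eta=n^{-C\log n}$, where $C$ is a sufficiently large absolute constant. For either $(S_\varepsilon)$ or $(M_\varepsilon)$, let $Q(r)$ be the least number of evaluations with which a method with $r$ random bits succeeds, in the sense of Part I, with probability at least $1/2$ for every $f\in\mathscr F$. There is a constant $C_\varepsilon$ such that, for all large $n$,*

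$$\frac{c\,n^2}{\log^{16}n}\le Q(r)\le C_\varepsilon n^2\quad\text{if }r\le cn,\qquad\qquad Q(r)\le C_\varepsilon n\quad\text{if }r\ge C_\varepsilon n .$$

PROOF. Here $L=O(\log^2n)$, so (H) holds. The lower bounds are Theorems 3.2 and 3.3. The upper bounds are Propositions 1.2 and 1.3 and Corollary 1.4. ∎

A last consequence concerns the reduction of separation to membership. A *weak membership test* for a convex body $K$, at a given point, makes one of two assertions: that the point is within $\eta$ of $K$, or that it is within $\eta$ of the complement of $K$. The assertion must be true. When both are true, either may be made.

**COROLLARY 3.5.** *Assume (H), with $n$ sufficiently large. Consider at most $2^{cn}$ deterministic procedures, each making at most $cn^2/L^8$ weak membership tests in $\mathbf R^n\times\mathbf R$. There is a convex body $K$, lying between the balls of radii $1$ and $4$ about $(0,2)$ and at distance at least $1/10$ from $P=(0,-1/4)$, such that each procedure, for some valid answers, fails to return the normal of a hyperplane separating $P$ from $K$.*

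PROOF. For $f\in\mathscr F$ with $-\eta\le f(0)\le0$, the body

$$K=\{(x,s):x\in B,\ f(x)\le s\le3\}$$

has the stated position. A test at $(x,s)$ is answered directly if $x\notin B$ or $s>3$. Otherwise it is answered by comparing $s$ with one reply at $x$.

Since $(0,2)$ is interior to $K$, a separating normal can be scaled to the form $(x^*,-1)$. It then satisfies $\langle x^*,x\rangle-f(x)\le1/4$ on $B$. As $f(0)\le0$, the vector $x^*$ is a $1/4$-subgradient at $0$ of the sum of $f$ and the indicator function of $B$. By the sum rule [5, Proposition 1.3], it is the sum of a $1/4$-subgradient of each. That is,

$$x^*\in\partial_{1/4}f(0)+\tfrac14B .$$

Regard each procedure as a method whose output is $x^*$, or $0$ if its vector cannot be so scaled. Theorem 3.2 supplies the required $f$. ∎

REMARK 1. Theorem 3.2 remains valid for evaluations in $RB$, where $R\ge1$, if $L$ is replaced throughout by $\log(nR/\eta)$. It suffices to replace $f$ by $Rf(\cdot/R)$, which has the same slopes.

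REMARK 2. At the precision $\eta=\exp(-C\log^2(n/\varepsilon))$, Theorem 3.3 matches the deterministic bound of Corollary 1.4 up to logarithmic factors whenever $r\le cn$ and $\varepsilon^2\ge(r+\log n)/n$. For smaller $\varepsilon$ we do not know whether its dependence on $r$ is optimal.

REMARK 3. Two records in Proposition 3.1 may give slightly different replies at the same point. This is where the dependence of the errors on the seed enters. We do not know whether Theorem 3.2 holds when all the methods must read the same perturbation of $f$.
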